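# When Is Volunteered Evidence Worth Anything?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal relies on tests taken by an agent who always wants approval, sometimes receives results for free, and can secretly buy or hide results. With fully revealing tests, Espitia and Muñoz-Rodríguez (2026) show that she can use volunteered results to target her requests, seeking more evidence after favorable ones. We bound what any mechanism gains in this way when tests are noisy. We take the limit in which the horizon grows, the agent's testing cost vanishes, and the binary state is unlikely to change before the decision. Free results then identify the state. Yet if the agent's cost is smaller than the per-period probability of a change, by a suitable power of the horizon, all volunteered evidence together is worth at most $\pi/(1-\pi)$ tests. Here $\pi$ is the per-period probability of a free result, and the constant is sharp. If the state is instead constant, we determine the principal's loss up to the same amount, except at two Kullback–Leibler thresholds. Between them the bias can be reversed: when her own cost is small, optimal mechanisms concentrate testing in the unfavorable state.

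## 1. Introduction

Much of the evidence that reaches a decision-maker was never requested. A patient has blood drawn during an unrelated visit, or a firm learns about its product in the course of business. Such evidence is free, and it seems natural to let it replace costly requested tests. But the decision-maker cannot tell a result that arrived by chance from one that was bought. Any weight she gives it may invite tests for which she ends up paying.

Espitia and Muñoz-Rodríguez (2026), henceforth EM, study this problem with two periods, deterministic mechanisms and fully revealing tests. For a range of intermediate testing costs, their optimal mechanism drops the final request after an unfavorable report and keeps it after a favorable one. How much more could be saved with many periods, lotteries and communication?

We keep their payoffs and their rules for acquiring and disclosing evidence, and allow tests to err. Throughout, the horizon $T$ grows, the agent's cost $c$ vanishes, and the per-period switching probability $\varepsilon$ satisfies $\varepsilon T\to0$. This setting favors volunteered evidence. The principal's loss tends to zero if she sees the results herself. It also tends to zero with a strategic agent and fully revealing tests. With noisy tests we obtain three results.

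First, suppose that $cT^C/\varepsilon\to0$, for an explicit constant $C$. Consider ignoring everything the agent volunteers and running Wald's sequential test just before the decision. In the limit, no mechanism improves on this by more than the cost of $\pi/(1-\pi)$ tests, although about $\pi T$ results arrive for free (Theorem 1). No smaller constant holds for all testing technologies (Proposition 2).

Second, suppose that the state is constant, or more generally that $\varepsilon T^2/c\to0$. We find the principal's loss up to the same additive amount, away from two thresholds (Theorem 2). A record of free results becomes usable only when it pushes the probability of the other state below the order of $c$. By then the agent has lost interest in further information. A favorable record must also be impossible or expensive to forge.

Third, in this second regime favorable records can become usable before unfavorable ones. If the principal's cost is small, every asymptotically optimal mechanism then concentrates testing in the unfavorable state (Corollary 1). This is the opposite of the bias in EM.

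### 1.1 Related literature

The closest result is Lemma 6 of EM: if the agent tests for free, an unrequested final-period result cannot affect the assignment. Their Lemma 7 bounds the effect of an earlier report on his *expected* payoff, which leaves room to replace a test by a fair lottery. We bound the effect of a report *in each state separately*. With noisy tests this takes that room away.

Uncertain possession of evidence goes back to Dye (1985). Kolb and Zhou (2026) study disclosure about a switching state. Felgenhauer and Schulte (2014), Herresthal (2022) and Dai, Fudenberg and Pei (2026) study hidden experiments with selective disclosure. Henry and Ottaviani (2019) and McClellan (2022) study sequential approval with a biased experimenter. Our question is how much a committed principal, who pays for hidden tests, can extract from free ones. Designing a contract to deter information gathering is an idea of Crémer and Khalil (1992). Offering an unchecked lottery to those who decline verification is familiar from the literature on costly verification without transfers, such as Ben-Porath, Dekel and Lipman (2014).

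Our lower bound rests on the theorem of Wald and Wolfowitz (1948) that one test minimizes the expected sample size under both hypotheses. Lemma 3 is a version of that theorem and is not new; see Burkholder and Wijsman (1963) and Wijsman (1963). We prove the form we need. The scale $\log(1/c)$ divided by a divergence is familiar from Chernoff (1959).

## 2. Motivating facts

EM describe how liver transplant priority in the United States depends on a laboratory score. Updates are mandatory at set dates and voluntary in between, and voluntary updates appear to be timed strategically. Two further features motivate our model. Laboratory measurements are imperfect, and an insured patient may bear only a small part of the cost of a test.

## 3. Model

**Preliminaries.** A principal ($P$, she) faces an agent ($A$, he) in periods $t=1,\dots,T$. The hidden state $\omega_t\in\{0,1\}$ is a Markov chain with $\Pr[\omega_1=\omega]=\mu_\omega>0$. It keeps its value with probability $\rho\in(1/2,1]$ and switches with probability $\varepsilon=1-\rho$. After period $T$, $P$ approves ($x=1$) or rejects ($x=0$).

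**Evidence.** Period $t$ has one potential result $s_t\in S$ with law $q_{\omega_t}$. Results are independent given the states. $A$ privately chooses whether to test ($e_t=1$). If he tests, he observes $o_t=s_t$. Otherwise he observes $o_t=s_t$ with probability $\pi\in(0,1)$, and $o_t=\varnothing$ with the remaining probability. He then reports $r_t\in\{\varnothing,o_t\}$.

**Assumption 1 (Noisy tests).** $S$ is finite, $q_0\ne q_1$, and $p:=\min_{\omega,s}q_\omega(s)>0$.

**Payoffs.** Let $N=\sum_te_t$. $A$ receives $x-cN$, and $P$ suffers the loss $\mathbb 1[x\ne\omega_T]+kN$, where $c,k>0$. As in EM, $P$ does not observe $N$ before deciding, and $\kappa:=k/(1-\pi)$.

### 3.1 Mechanisms

In each period $P$ may send a message before the testing decision, and $A$ may attach a message to his report. A *mechanism* specifies finite message sets and commits to possibly random rules for $P$'s messages and for $x$, as functions of past messages and reports. Let $L^*$ be the infimum of $P$'s expected loss over mechanisms and best responses. A constant decision gives $L^*\le1/2$. Our upper bounds will hold under every best response, so tie-breaking plays no role.

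**Assumption 2 (The limit).** The parameters $\mu,q,\pi,k$ are fixed, while $(T,c,\rho)$ moves along a sequence with $T\to\infty$, $c\to0$ and $\varepsilon T\to0$.

Both assumptions are maintained unless stated otherwise. Limits and the symbols $o(\cdot)$ and $O(\cdot)$ refer to this sequence.

## 4. Baseline mechanisms

**Definition 1 (Exams).** An *exam* $E$ is a possibly random sequential procedure that draws independent results from $q_\omega$, for a fixed unknown $\omega$, and then approves or rejects. In state $\omega$ it approves with probability $a_\omega(E)$ and makes $n_\omega(E)<\infty$ draws on average. *Wald's risk* is
$$W:=\inf_E\{\mu_0a_0+\mu_1(1-a_1)+k(\mu_0n_0+\mu_1n_1)\}.$$

By truncation, exams of bounded length approximate any exam. $P$ can *administer* a bounded exam in the last periods: she requests a result whenever the exam calls for a draw, and rejects if none is reported.

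**Proposition 1 (Benchmarks).**

1. *If $P$ controls testing and sees all observations, her minimal loss tends to $0$.*
2. *If Assumption 1 is replaced by fully revealing tests, $s_t=\omega_t$, then $L^*\to0$.*
3. *Mechanisms that administer an exam and ignore all other reports give $\limsup L^*\le W$.*

Thus volunteered evidence removes the entire loss if either agency or noise is absent.

## 5. Optimal mechanisms

Define
$$D_\omega=\sum_sq_\omega(s)\log\frac{q_\omega(s)}{q_{1-\omega}(s)},\qquad \lambda(s)=\frac{q_1(s)}{q_0(s)},\qquad \Lambda=\max_s\lambda(s),\qquad \phi=\frac{\pi(\Lambda-1)}{1-\pi}.$$
If $\pi\Lambda\le1$, an agent in state 0 can forge the free record of state 1. He tests with probability $\phi$, so that he holds the result with probability $\pi\Lambda$. He then shows result $s$ with probability $\lambda(s)/\Lambda$. Overall he shows $s$ with probability $\pi q_1(s)$, at a total expected cost of $c\phi T$.

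We consider two alternative regimes.

**Assumption 3 (Changing state).** $\varepsilon>0$ and $cT^C/\varepsilon\to0$, where $C=2+2\log(8/p^2)/\log(1/\pi)$.

**Assumption 4 (Nearly constant state).** $\varepsilon T^2/c\to0$. Moreover, $\pi T/\log(1/c)\to\tau\in[0,\infty]$ and $c\phi T\to f\in[0,\infty]$, with $\tau D_0\ne1$ and $\tau D_1\ne1$.

Note that $\tau<\infty$ implies $f=0$.

### 5.1 Incentive compatibility

In this subsection, fix at each point of the sequence a mechanism and a strategy $\sigma$ of $A$. We require only that $\sigma$ is within $c$ of his maximal payoff and that $P$'s loss is at most 1. In particular, $\mathbb EN\le1/k$.

A *node* $h$ of period $t$ lists everything $A$ has seen and done, up to and including $e_t$. It is *idle* if $e_t=0$. A period is *silent* if its observation is $\varnothing$. A node is *open* if it is idle and some earlier period was silent. We consider only nodes of positive probability.

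Let $g_\omega(h)=\Pr[x=1\mid h,\omega_t=\omega]$, and let $g_\omega(h,o)$ also condition on $o_t=o$. At an open node, put
$$\Delta_\omega(h)=\max_s|g_\omega(h,s)-g_\omega(h,\varnothing)|.$$
Let $z$ be the unobserved result of the last silent period. Let $Z_\omega$ be its law given $h$ and $\omega_t=\omega$, and put $d(h)=\|Z_1-Z_0\|_1$.

**Lemma 1 (Neutrality in each state).** *There is a constant $K=K(\pi,k,p)$ such that, for all $t$ and $\omega$,*
$$\sum_{h\text{ open in period }t}\Pr[h,\omega_t=\omega]\,d(h)\,\Delta_\omega(h)\le Kct .$$

The reason is that $A$ could have bought $z$. A report must therefore be almost neutral under each belief that $z$ might have given him. With two states, neutrality under two different beliefs is neutrality in each state.

Let $\Pr^\omega$ be the law of play when the state equals $\omega$ throughout. Put $G_\omega=\Pr^\omega[x=1]$ and $N_\omega=\mathbb E^\omega N$. The state is constant with probability $\rho^{T-1}\to1$, so $N_\omega=O(1)$ and
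$$\text{loss}\ \ge\ \mu_0G_0+\mu_1(1-G_1)+k(\mu_0N_0+\mu_1N_1)-o(1).\tag{1}$$

If free results are neutral in each state, a statistician can make them up without changing the approval probabilities. This turns a mechanism into an exam.

**Lemma 2 (From mechanisms to exams).** *Let $\theta\in\{0,1\}$. In each case below there are exams $E_\theta$ with $n_\theta(E_\theta)\le N_\theta+\pi/(1-\pi)$ and the stated approval probabilities.*

- *(a) Under Assumption 3: $a_\omega(E_\theta)=G_\omega+o(1)$ for both $\omega$.*
- *(b) Under Assumption 4, with $\rho=1$ and $\tau D_\theta<1$: the same.*
- *(c) Under Assumption 4, with $\rho=1$, $\theta=1$, $\pi\Lambda\le1$ and $f<\infty$: $a_1(E_1)\ge G_1-o(1)$ and $a_0(E_1)\le G_0+f+o(1)$.*

The exam $E_\theta$ is known to be short only in state $\theta$. It might seem that $P$ could still use free results to pick the shorter exam. The Wald–Wolfowitz theorem says that this choice has no value.

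**Lemma 3 (Wald–Wolfowitz).** *If exams $E_0$ and $E_1$ both satisfy $a_0\le\alpha$ and $a_1\ge1-\beta$, then*
$$W\le\mu_0\alpha+\mu_1\beta+k\big(\mu_0n_0(E_0)+\mu_1n_1(E_1)\big).$$

### 5.2 A changing state

**Theorem 1.** *Under Assumptions 1, 2 and 3,*
$$W-\pi\kappa\le\liminf L^*\le\limsup L^*\le W.$$

The gap $\pi\kappa$ is the cost of $\pi/(1-\pi)$ tests. For $\pi\le1/2$, an unbounded stream of free results is worth at most one requested test.

The free results can leave $P$ nearly certain of the state. But a recent switch always has probability of order at least $\varepsilon$, which is large compared with $c$. To keep $A$ from testing, she must therefore preserve his approval probability in the state she has almost ruled out. Only requested tests can do that.

The number $\pi/(1-\pi)$ is the expected count of free results before the first silent period. Until then $A$ has visibly hidden nothing, and those results can indeed be used.

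**Proposition 2 (Sharpness).** *For every $\pi\in(0,1)$ and $\eta>0$, there are $\mu$, $k$ and a test satisfying Assumption 1 such that $\limsup L^*\le W-(1-\eta)\pi\kappa$ along every sequence satisfying Assumption 2.*

### 5.3 A nearly constant state

Say that *unfavorable records are usable* if $\tau D_0>1$. Say that *favorable records are usable* if $\tau D_1>1$ and $\pi\Lambda>1$. Define $V$ as follows, with infima taken over exams.

| Usable records | $V$ |
|---|---|
| Neither | $W$ |
| Only unfavorable | $W_1(f):=\inf\{\mu_0(a_0-f)^++\mu_1(1-a_1)+k\mu_1n_1\}$ |
| Only favorable | $W_0:=\inf\{\mu_0a_0+\mu_1(1-a_1)+k\mu_0n_0\}$ |
| Both | $0$ |

**Theorem 2.** *Under Assumptions 1, 2 and 4,*
$$V-\pi\kappa\le\liminf L^*\le\limsup L^*\le V.$$

The upper bound uses a menu. An agent who is sure that the state is 0 may *waive* the exam and take a lottery with the same chance of approval in that state. An agent who is sure that it is 1 may *claim* this and support the claim with further free results. Everyone else takes the exam. When favorable records can be forged, they still help to the extent of the forging cost $f$.

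**Corollary 1 (Direction of the bias).** *Under the hypotheses of Theorem 2, suppose that $f=0$ and that exactly one kind of record is usable. Let $\theta=1$ if it is the unfavorable kind, and $\theta=0$ otherwise. Any mechanisms and best responses with loss $L^*+o(1)$ satisfy*
$$\limsup N_{1-\theta}\le\frac{\mu_\theta}{\mu_{1-\theta}}\cdot\frac{\pi}{1-\pi}.$$
*For each $\eta>0$, if $k$ is small enough, they also satisfy $\liminf N_\theta\ge(1-\eta)\log(1/k)/D_\theta$.*

The case $\theta=1$ is the bias found by EM. The case $\theta=0$ reverses it.

**Example 1.** Let $\rho=1$, $\pi=0.1$ and $S=\{+,-\}$, and let $k$ be small. Take $q_1(+)=0.5$ and $q_0(+)=0.01$. Then $\pi\Lambda=5$, $D_1\approx1.61$ and $D_0\approx0.64$. When $T/\log(1/c)$ has a limit between about $6.2$ and $15.7$, testing is concentrated in the unfavorable state.

Take instead $q_1(+)=0.99$ and $q_0(+)=0.5$. Now $\pi\Lambda<1$ and $D_0\approx1.61$. Testing is concentrated in the favorable state whenever that limit exceeds about $6.2$ and $cT\to0$.

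## 6. Discussion

The two theorems locate a threshold in persistence. Let $T=\lceil\log^2(1/c)\rceil$, $\varepsilon=c^b$ and $\pi\Lambda>1$. If $b>1$, then $L^*\to0$. If $0<b<1$, then $\liminf L^*\ge W-\pi\kappa$. Since $W/k\to\infty$ as $k\to0$, the latter is almost all of $W$ for small $k$. A chance of change that is negligible without agency can therefore destroy almost the whole value of volunteered evidence.

These results do not contradict EM, whose tests are fully revealing. They are also incomplete in three respects. We do not locate $L^*$ within the interval of length $\pi\kappa$. We do not cover the parameters between Assumptions 3 and 4, or the equalities $\tau D_\omega=1$. Nor do we treat horizons over which the chance of a change stays bounded away from zero.

## 7. Conclusions

In the limit studied here, volunteered results replace requested ones entirely when tests are perfect. With noisy tests, a slowly changing state and sufficiently cheap secret testing, they are worth at most $\pi/(1-\pi)$ tests. With a constant state they can be worth much more, and the error profile of the test determines which reports should prompt a request.

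## Appendix: Omitted Proofs

The upper bounds use the following observation. If $A$ cannot raise his chance of approval, he economizes on tests.

**Lemma A.1.** *Let $\sigma$ be within $o(c)$ of optimal, with approval probability at most $X+o(c)$. Suppose that some strategy has approval probability at least $X-o(c)$ and takes at most $\bar n+o(1)$ tests on average, where $\bar n$ is constant. Then under $\sigma$, $\mathbb EN\le\bar n+o(1)$ and $\Pr[x=1]=X+o(1)$.*

*Proof.* Under $\sigma$ we have $\Pr[x=1]-c\,\mathbb EN\ge X-c\bar n-o(c)$. Combine this with $\Pr[x=1]\le X+o(c)$ and $\mathbb EN\ge0$. ∎

### Proof of Proposition 1

*Part 1.* With probability tending to one, the state is constant and the empirical distribution of the free results identifies it.

*Part 2.* If the first reported result is $s$, in period $t$, approve with probability $\Pr[\omega_T=1\mid\omega_t=s]$. Reject if nothing is ever reported. By the Markov property, every strategy has approval probability at most $X=\Pr[\omega_T=1]$.

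Reporting the first free result, and testing at $T$ if none has arrived, attains $X$ with $(1-\pi)^{T-1}$ expected tests. By Lemma A.1, every best response has $\mathbb EN\to0$ and $\Pr[x=1]=X+o(1)$. Since $\Pr[x=1,\omega_T=0]\le2\varepsilon T$, both errors vanish.

*Part 3.* Administer a bounded exam, and let $Y\in\{0,1\}$ be its verdict on the potential results. Every strategy gives $x\le Y$, and compliance gives $x=Y$. By Lemma A.1 with $X=\mathbb EY$, every best response has $\Pr[x\ne Y]\to0$ and $\mathbb EN\le\mu_0n_0+\mu_1n_1+o(1)$. The state is constant with probability tending to one, so taking the infimum over exams proves the claim. ∎

### Proof of Lemma 1

Consider the following deviation. $A$ tests in every period up to $t$ and feeds a *virtual history* to $\sigma$, sending the reports and messages that $\sigma$ prescribes. When $\sigma$ tests, he passes it the result. When $\sigma$ is idle, he passes it the result with probability $\pi$, and $\varnothing$ otherwise. The virtual history then has the same joint law with the states and potential results as the history under $\sigma$. In addition, $A$ knows $z$.

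There is one exception. At an open virtual node $h$ of period $t$, with $s_t=s$, define
$$y_\omega=\Pr[h,\omega_t=\omega]\,q_\omega(s)\,[g_\omega(h,s)-g_\omega(h,\varnothing)],\qquad J(h,s,z)=y_0Z_0(z)+y_1Z_1(z).$$
He passes $s$ if and only if $J>0$. After period $t$ he follows $\sigma$ from the virtual history.

Given $h$ and $\omega_t$, the result $z$ is independent of $s_t$ and of all later states and results. Hence the deviation raises the approval probability by
$$\sum_{h,s,z}(J^+-\pi J)\ge\underline\pi\sum_{h,s,z}|J|,\qquad \underline\pi:=\min\{\pi,1-\pi\}.$$
Each virtual history through period $t$, jointly with the states, is at most $1/\underline\pi$ times as likely as under $\sigma$. So the deviation takes at most $t+1/(k\underline\pi)$ tests on average. Since $\sigma$ is within $c$ of optimal,
$$\underline\pi\sum_{h,s,z}|J|\le c\big(t+1+1/(k\underline\pi)\big).$$

Fix $h$ and $s$, and view $J$ as a vector indexed by $z$. Its entries sum to $y_0+y_1$, so $|y_0+y_1|\le\|J\|_1$. Also
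$$y_\omega(Z_\omega-Z_{1-\omega})=J-(y_0+y_1)Z_{1-\omega}.$$
Thus $|y_\omega|\,d(h)\le2\|J\|_1$. Sum over $h$ and $s$, and use $q_\omega(s)\ge p$. ∎

### Proof of Lemma 2

An *altered play in state $\omega$* runs the mechanism and $\sigma$ with the state held at $\omega$, with two changes. At some open nodes, called *altered*, the observation is drawn from a different law. At some other nodes play is *stopped*, and $x=1$ with probability $g_\omega(h)$. Let $Q$ be the resulting law.

**Lemma A.2.** *Suppose that every altered node $h$ lies in a period $t\le M$ and satisfies $Q[h]\le B\,d(h)\Pr[h,\omega_t=\omega]$. Then*
$$|Q[x=1]-G_\omega|\le2\varepsilon T+2BKcM^2.$$

*Proof.* Follow $g_\omega$ along the play. Its initial expectation is $\Pr[x=1\mid\omega_1=\omega]$, which is within $\varepsilon T$ of $G_\omega$. Its final expectation is $Q[x=1]$.

An observation drawn from its correct law leaves the conditional expectation unchanged. An altered observation changes it by at most $2\Delta_\omega(h)$. By Lemma 1 these changes total at most $2BKcM^2$.

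Finally, the law of the next node $h'$ given $(h,o)$ does not depend on the states. Hence $g_\omega(h,o)$ is the average of $\rho g_\omega(h')+\varepsilon g_{1-\omega}(h')$. Each move to a new period therefore changes the expectation by at most $\varepsilon$. ∎

Let $F_\omega$ be the law of the observation at an idle node: $F_\omega(s)=\pi q_\omega(s)$ and $F_\omega(\varnothing)=1-\pi$. Write $\theta'=1-\theta$.

Define an exam that simulates the mechanism and $\sigma$. It makes a real draw for each test that $\sigma$ takes. At idle nodes that are not open, it makes a real draw with probability $\pi$ and otherwise records $\varnothing$. At open nodes it generates the observation from $F_\theta$ by itself, without a draw.

In state $\theta$ this simulation has law $\Pr^\theta$. It makes at most $N_\theta+\pi/(1-\pi)$ draws on average. In state $\theta'$ it is an altered play. In each case, $E_\theta$ is this exam with a rule for stopping early, which preserves the bound on draws.

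*Case (a).* Fix an integer $m$ and let $j=\lceil2\log T/\log(1/\pi)\rceil$. Stop at the first node $h$ at which more than $m$ real draws have been made, or at which the last $j$ completed idle periods all produced results. Then approve with probability $g_{\theta'}(h)$.

In state $\theta$, the probability of stopping is at most $O(1/m)+T\pi^j\le O(1/m)+1/T$. This bounds $|a_\theta-G_\theta|$.

For state $\theta'$, consider an open node $h$ of period $t$ that is reached and not stopped. Its last silent period is $t-u$ for some $u\le m+j$. We first bound $d(h)$.

Let $\nu_i$ be the probability that $\omega_{t-u}=i$, given the history through period $t-u$. That period was silent, so $\nu_i\ge\varepsilon$. (If it is period 1, this holds late in the sequence.) Let $\Gamma(i,l)$ be the probability, given $\omega_{t-u}=i$, that $\omega_t=l$ and that the $u-1$ intervening results are those in $h$. Then $\Pr[\omega_{t-u}=i,\omega_t=l\mid h]$ is proportional to $\nu_i\Gamma(i,l)$.

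The matrix $\Gamma$ is a product of $u$ transition matrices and $u-1$ diagonal likelihood matrices. Once $\rho\ge3/4$, it follows that $\det\Gamma\ge(p^2/2)^u$. Also $\Gamma(1-l,l)\le u\varepsilon$, so
$$w_l:=\sum_i\nu_i\Gamma(i,l)\le\nu_l+u\varepsilon\le2^u\nu_l.$$
Therefore
$$\Pr[\omega_{t-u}=1\mid h,\omega_t=1]-\Pr[\omega_{t-u}=1\mid h,\omega_t=0]=\frac{\nu_0\nu_1\det\Gamma}{w_0w_1}\ge\Big(\frac{p^2}{8}\Big)^u.$$
It follows that $d(h)\ge\|q_1-q_0\|_1\,(p^2/8)^{m+j}$.

Next, the simulation in state $\theta'$ differs from $\Pr^\theta$ only in the real draws, so $Q[h]\le p^{-m}\Pr^\theta[h]$. Considering the path on which the state equals $\theta$ until it switches in period $t$,
$$\Pr[h,\omega_t=\theta']\ge\mu_\theta\rho^T\varepsilon\,{\Pr}^\theta[h].$$
For fixed $m$, Lemma A.2 thus applies with $M=T$ and $B=O(T^{C-2}/\varepsilon)$. It gives
$$|a_{\theta'}-G_{\theta'}|=O(\varepsilon T+cT^C/\varepsilon)=o(1).$$
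Now let $m\to\infty$ sufficiently slowly.

*Case (b).* Choose $\zeta\in(\tau D_\theta,1)$. Let $\ell(h)$ be the product of $F_\theta(o)/F_{\theta'}(o)$ over the observations at earlier open nodes. Stop when $\ell(h)>c^{-\zeta}$, and approve with probability $g_{\theta'}(h)$.

In state $\theta$, $\log\ell$ follows a random walk with at most $T$ bounded steps of mean $\pi D_\theta$. By the strong law, its maximum is at most $(\tau D_\theta+o(1))\log(1/c)$ with probability tending to one. So $a_\theta=G_\theta+o(1)$.

In state $\theta'$, every altered node has $Q[h]\le c^{-\zeta}\Pr^{\theta'}[h]$. Since $\rho=1$, it also has $d(h)=\|q_1-q_0\|_1$. Lemma A.2 gives $|a_{\theta'}-G_{\theta'}|=O(c^{1-\zeta}T^2)$. This vanishes because $T=O(\log(1/c))$.

*Case (c).* Fix $m$, and let $E_1$ reject as soon as $\sigma$ calls for more than $m$ tests. Then $a_1(E_1)\ge G_1-N_1/m$.

To bound $a_0(E_1)$, fix $M$ and consider this deviation. In the first $M$ periods $A$ always tests and keeps a virtual history, as in the proof of Lemma 1. At open nodes, however, he passes result $s$ with probability $\pi\lambda(s)\le1$. He then guesses the state from his $M$ results. In each state the guess is wrong with probability at most $\delta_M$, where $\delta_M\to0$ as $M\to\infty$.

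- If he guesses 1, he follows $\sigma$ from the virtual history.
- If he guesses 0, he forges the virtual observation at open nodes by the method at the start of Section 5, and follows $\sigma$ elsewhere. He stops all testing once $\sigma$ has called for more than $m$ tests.

In state 0, both methods of forging give virtual observations with law $F_1$. So always guessing 0 would yield approval with probability at least $a_0(E_1)$ in that state.

In either state, the virtual history through period $M$ has density at most $\max\{\Lambda,1/(1-\pi)\}^M$ relative to its law under $\sigma$. By Lemma A.2, always guessing 1 would yield approval with probability $G_1+o(1)$ in state 1. By the same density bound, the deviation takes at most $O(1)+(\mu_0+\delta_M)\phi T$ tests on average, for fixed $m$ and $M$.

Comparing the deviation with $\sigma$ gives
$$\mu_0a_0(E_1)+\mu_1G_1-\delta_M-(\mu_0+\delta_M)f\le\mu_0G_0+\mu_1G_1+o(1).$$
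The exam does not depend on $M$, so $a_0(E_1)\le G_0+f+o(1)$. Finally, let $m\to\infty$ sufficiently slowly. ∎

### Proof of Lemma 3

If $\alpha+\beta\ge1$, a constant decision proves the claim. Otherwise we may assume $\alpha,\beta>0$ and $\alpha+\beta<1$, by continuity of the bound. For weights $v_0,v_1>0$, consider minimizing $v_0n_0+v_1n_1$ subject to $a_0\le\alpha$ and $a_1\ge1-\beta$.

*A minimizer exists.* Describe an exam by its probabilities, for each finite string of draws, of reaching that string and then approving, rejecting or continuing. These descriptions lie in a compact product space. Each $n_\omega$ is lower semicontinuous, and Markov's inequality makes $a_\omega$ continuous where $n_\omega$ is bounded. At a minimizer both constraints bind. Otherwise, mixing with a constant decision would lower the objective, which is positive.

*Its actions are monotone.* The attainable vectors $(a_0,a_1,n_0,n_1)$ form a convex set, and the constraints can hold strictly. Hence a minimizer also minimizes $b_0a_0+b_1(1-a_1)+v_0n_0+v_1n_1$ for some multipliers $b_0,b_1\ge0$. Both are positive, since otherwise a constant decision would achieve zero.

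Write this objective as an expectation in state 0. At likelihood ratio $y$ of state 1 to state 0, approving costs $b_0$ and rejecting costs $b_1y$. Continuing costs $H(y)$, an infimum of affine functions with intercept at least $v_0$ and slope at least $v_1$. So $H(y)$ is strictly increasing and $H(y)/y$ is strictly decreasing. Order the actions as reject, continue, approve. If an action is optimal at $y$, then no lower action is optimal at any $y'>y$. The minimizer almost surely uses only optimal actions.

*It can be taken stationary.* Let $m(y,a)$ be the expected number of times, in state 0, that it takes action $a$ at ratio $y$. Put $m(y)=\sum_am(y,a)$. Consider the rule that plays $a$ at $y$ with probability $m(y,a)/m(y)$, and plays any optimal action where $m(y)=0$.

The expected visit counts of this rule are the least nonnegative solution of its flow equations, which $m$ also solves. They are therefore at most $m$. Each of $a_0$, $1-a_1$, $n_0$ and $n_1$ is a sum of such counts weighted by $1$ or $y$. So this rule is also a minimizer.

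With a fresh uniform variable $U$ at each stage, the rule has the following form. It rejects when $(y,U)$ enters a lower set of the lexicographic order, and approves when $(y,U)$ enters a disjoint upper set.

*Comparison.* Take such minimizers for the weights $(1,\eta)$ and $(\eta,1)$, and run them on the same draws and uniform variables. Their rejection sets are nested, and so are their approval sets.

If one rule has both of the larger sets, it always stops first. Otherwise one rule has the larger rejection set and the smaller approval set. Whenever it approves, so does the other. Their approval probabilities are equal, so their decisions agree almost surely.

In both cases, the exam that copies whichever rule stops first has errors $(\alpha,\beta)$. It satisfies $n_0\le n_0(E_0)+\eta n_1(E_0)$ and $n_1\le n_1(E_1)+\eta n_0(E_1)$. Let $\eta\to0$. ∎

### Proof of Theorem 1

The upper bound is part 3 of Proposition 1. For the lower bound, take mechanisms and best responses with loss $L^*+o(1)$. Apply Lemma 3 to the two exams of Lemma 2(a). This gives
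$$W\le\mu_0G_0+\mu_1(1-G_1)+k(\mu_0N_0+\mu_1N_1)+\pi\kappa+o(1).$$
By (1), the right side is at most $L^*+\pi\kappa+o(1)$. ∎

### Proof of Proposition 2

Let $\mu_0=\mu_1=1/2$ and $S=\{0,1,?\}$. A result is "?" with probability $1-\delta$ in both states. Otherwise it is *conclusive*, and equals the state with probability $1-\xi$. Let $k=\delta/4$.

An exam that sees a conclusive result with probability $v$ makes at least $v/\delta$ draws on average. It errs with probability at least $(1-v)/2$. Hence $W\ge(1-v)/2+v/4\ge1/4$.

Administer the exam that makes up to $m$ draws, follows the first conclusive result, and rejects if there is none. Let $Y$ be its verdict on the potential results. Add an early exit. If the reports in periods $1,\dots,t\le T-m$ are $?,\dots,?,s$ with $s$ conclusive, cancel the exam and approve with probability $\mathbb E[Y\mid s_1,\dots,s_t]$.

Given $s_1,\dots,s_t$, exit at $t$ is independent of $Y$ under every strategy. So the approval probability never exceeds $\mathbb EY$. Reporting all free results and complying with the exam attains $\mathbb EY$. This strategy exits with probability tending to $v^*=\pi\delta/(1-\pi+\pi\delta)$. By Lemma A.1, every best response has
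$$\mathbb EN\le(1-v^*)/\delta+o(1),\qquad \Pr[x\ne Y,\text{ no exit}]\to0.$$

On exit with result $s$, the lottery is within $2\xi+(1-\delta)^m+o(1)$ of $s$. So $x\neq Y$ with at most twice that probability. Also $\Pr[Y\ne\omega_T]\le\xi+(1-\delta)^m+o(1)$. Letting $m\to\infty$,
$$\limsup L^*\le\frac{1-v^*}{4}+5\xi\le W-\frac{k\pi}{1-\pi+\pi\delta}+5\xi.$$
Choose $\delta$ small, and then $\xi>0$ small. ∎

### Proof of Theorem 2

Replacing $\rho$ by 1 changes $A$'s payoff from any strategy by at most $\varepsilon T(1+cT)=o(c)$. It changes $P$'s loss by at most $\varepsilon T(1+kT)=o(1)$. We may therefore set $\rho=1$, provided that we treat all strategies within $o(c)$ of optimal.

**Lower bound.** If neither kind of record is usable, then $\tau D_0<1$ and $f=0$. Lemma 2(b) gives $E_0$. Lemma 2(b) or 2(c) gives $E_1$, according as $\tau D_1<1$ or $\pi\Lambda\le1$. Conclude as in Theorem 1.

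If exactly one kind is usable, define $\theta$ as in Corollary 1. The case $f=\infty$ is trivial, since then $V=0$. Otherwise Lemma 2(b) or 2(c) gives $E_\theta$. Substituting it into the definition of $V$ and using (1),
$$\text{loss}\ \ge\ V-\mu_\theta\pi\kappa+k\mu_{1-\theta}N_{1-\theta}-o(1).\tag{2}$$
If both kinds are usable, there is nothing to prove.

**Upper bound, when $f=0$ or both kinds are usable.** Fix $\eta>0$. Take a bounded exam $E$ within $\eta$ of the infimum defining $V$. If both kinds are usable, take one with both errors below $\eta$. Write $a_\omega=a_\omega(E)$. We may assume $0<a_0\le a_1<1$: if $a_0>a_1$, replace $E$ by a lottery with probability $a_1$, and in any case mix slightly with a fair coin.

Let $E'$ be a bounded exam with $a_1(E')=a_1$ and $a_0(E')\le a_0/2$. A long fixed-sample test with some random rejection will do. Let $s^*$ satisfy $\lambda(s^*)=\Lambda$. At a date $T'=T-O(1)$, $A$ chooses from this menu.

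- *Exam.* He takes $E$.
- *Waive*, offered if unfavorable records are usable. He is approved with probability $a_0$.
- *Claim*, offered if favorable records are usable. He *passes* if he reports $s^*$ in more than a fraction $(q_0(s^*)+\pi q_1(s^*))/2$ of the next $M$ periods. If he passes, he is approved with probability $a_1$. Otherwise he takes $E'$.

When claims are offered, $\pi q_1(s^*)>q_0(s^*)$. We can thus fix $M$ so large that two things hold. In state 0, no strategy passes with probability above $a_0/2$. In state 1, a claimant who reports his free results and complies takes at most $\eta$ tests on average. Every strategy then has approval probability at most $a_\omega$ in state $\omega$.

Choose $\zeta>1$ such that $\zeta<\tau D_0$ if waiving is offered, and $\zeta<\tau D_1$ if claiming is offered. Consider the strategy that tests only when an exam requires it and reports everything. Let $\ell$ be the likelihood ratio of state 1 to state 0 from its free results up to $T'$. Where these options are offered, it waives if $\ell\le c^\zeta$ and claims if $\ell\ge c^{-\zeta}$. Otherwise it takes the exam.

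This strategy falls short of $a_\omega$ only by waiving in state 1 or claiming in state 0. By Markov's inequality, each has probability at most $c^\zeta=o(c)$. By the law of large numbers, it waives in state 0 and claims in state 1 with probability tending to one, whenever the option is offered.

Apply Lemma A.1 with $X=\mu_0a_0+\mu_1a_1$. Every strategy within $o(c)$ of optimal has approval probability $a_\omega+o(1)$ in state $\omega$. Up to $o(1)$, it takes no more tests on average than the strategy just described. So its loss is at most $V+(1+k)\eta+o(1)$.

**Upper bound, when $f>0$ and only unfavorable records are usable.** The function $W_1$ is continuous and vanishes on $[1,\infty]$. It therefore suffices to approach $W_1(f')$ for each $f'\in(0,f)$.

Take a bounded exam $E$ within $\eta$ of $W_1(f')$, with $a_1<1$, and put $\bar a=(a_0-f')^++4\eta$. If $\bar a\ge a_1$, a constant decision has loss at most $W_1(f')+5\eta$. So suppose $\bar a<a_1$. Take a bounded $E'$ with $a_1(E')=a_1$ and $a_0(E')\le\eta$. Let $M=\lfloor f'/(c\phi)\rfloor$. The date $T'=T-M-O(1)$ is at least a positive multiple of $1/c$. At $T'$ offer two options.

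- *Waive.* He is approved with probability $\bar a$.
- *Claim.* He passes if he reports $s^*$ at least $(\pi q_1(s^*)-\xi)M$ times in the next $M$ periods. He takes $E$ if he passes, and $E'$ otherwise.

Suppose he claims in state 0 and takes $N'$ tests in those $M$ periods. The number of times he observes $s^*$, minus $q_0(s^*)(\pi M+(1-\pi)N')$, is a sum of martingale differences with variance at most $M$. By Chebyshev's inequality, outside an event of probability at most $1/(\xi^2M)$, passing requires
$$N'\ge M\Big(\phi-\frac{2\xi}{(1-\pi)q_0(s^*)}\Big).$$
For small fixed $\xi>0$, this eventually implies $cN'\ge f'-\eta$. His continuation payoff from claiming in state 0 is then at most $(a_0-f')^++2\eta+o(1)\le\bar a-\eta$.

Under any strategy, $A$ can privately discard each paid result with probability $1-\pi$, and so obtain $T'$ independent observations with law $F_\omega$. The maximum-likelihood guess from these errs with probability exponentially small in $T'$, hence $o(c)$.

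Take a strategy within $o(c)$ of optimal. Modify it to waive and stop testing whenever this guess is 0. The modification loses $o(c)$ in state 1 and gains at least $\eta\Pr^0[\text{claim}]-o(c)$ in state 0. Thus $\Pr^0[\text{claim}]=o(c)$. The original strategy therefore has approval probability at most $\bar a+o(c)$ in state 0, and at most $a_1$ in state 1.

Now consider the strategy that tests only during exams, reports everything, and claims exactly when the guess is 1. Its approval probability is at least $\mu_0\bar a+\mu_1a_1-o(c)$. It takes at most $\mu_1n_1(E)+o(1)$ tests on average. Lemma A.1 bounds the loss by $W_1(f')+5\eta+o(1)$. ∎

### Proof of Corollary 1

The loss is at most $V+o(1)$, so the first claim follows from (2).

For the second, a fixed-sample test gives $V\le W=O(k\log(1/k))$ as $k\to0$. Put $v=W/\min\{\mu_0,\mu_1\}$. By (1) and Lemma 2, both errors of $E_\theta$ are at most $v+o(1)$.

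Wald's (1945) inequality states that $n_\theta D_\theta$ is at least the Kullback–Leibler divergence of an exam's decision in state $\theta$ from its decision in the other state. For $v<1/2$ this yields
$$\liminf N_\theta\ge\frac{(1-v)\log(1/v)-\log2}{D_\theta}-\frac{\pi}{1-\pi}.$$
For small $k$, the right side exceeds $(1-\eta)\log(1/k)/D_\theta$. The same inequality, applied to exams that nearly attain $W$, gives the fact $W/k\to\infty$ used in Section 6. ∎
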